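\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cost}{\mathcal{C}}

\title{Worst-case $L^1$ optimality of periodic control laws for
non-degenerate transitions of bilinear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak periodic control induces a non-degenerate transition of a bilinear
quantum system at an $L^1$ cost fixed by its efficiency, which resonances
reduce. We show that no other control, of any shape or duration, avoids this
loss in the worst case. The worst case is taken over the systems with pure
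point spectrum, possibly multiple, and bounded coupling. For a transition with
coupling $b$, the worst-case cost is exactly $2/|b|$. It is
$\frac{\pi}{(p+2)|b|}\cot\frac{\pi}{2p+4}$ when at most $p$ resonance orders
are odd. For nonnegative controls and a chain of non-degenerate transitions
with couplings $b_l$, it is $\pi\sum_l 1/|b_l|$.
\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

An atom or a molecule in a field of fixed polarization and variable amplitude
$u$ is commonly modeled by
$$
\ii\frac{\dd\psi}{\dd t}=(H_0+u(t)H_1)\psi ,
$$
where $H_0$ and $H_1$ are self-adjoint. The usual way to move the population
from one eigenstate of $H_0$ to another is to apply a weak field oscillating at
the difference of the two energies.

A natural price for this operation is the $L^1$ norm of $u$. For weakly-coupled
systems, it bounds the growth of the energy and the error of the Galerkin
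approximations \cite{weakly}. The $L^q$ norms with $q>1$ are less informative,
since they can generically be made arbitrarily small \cite{energy}.

\subsection{Quantum control}

Boussa\"{\i}d, Caponigro and Chambrion \cite{source} and Chambrion
\cite{periodic} rate a periodic shape by its \emph{efficiency} $E$, the modulus
of its first harmonic divided by its $L^1$ norm. A transition with coupling $b$
then costs $\pi/(2|b|E)$. A train of Dirac pulses has efficiency one. However,
if a neighboring transition has $a$ times the driving frequency, the method
requires the harmonic of order $a$ to vanish, and the efficiency may drop. The
shapes $\cos t$ and $1+\cos t$ are compatible with all such resonances, and
they cost $2/|b|$ and $\pi/|b|$. An earlier construction with nonnegative
piecewise constant controls gives $5\pi/(4|b|)$
\cite[Proposition~2.8]{BCCS}.

These are upper bounds. Lower bounds are given in \cite{CMSB,energy}, and
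\cite{energy} computes the exact cost in an example. To our knowledge, no
available lower bound detects resonances. It is therefore natural to ask
whether the loss of efficiency is a defect of periodic laws or a true
obstruction. On a given system, periodic laws can be beaten, even when the
resonant level is very strongly coupled (Section~\ref{SEC_example}).

\subsection{Aim and content of the paper}

We prove that the obstruction is real, and we compute it. The results are
stated in Section~\ref{SEC_cost}. For any prescribed resonance orders, the
supremum over all systems of the optimal cost equals the cost of the best
periodic law (Theorem~\ref{THM_minimax}). With nonnegative controls, climbing a
chain one transition at a time with $1+\cos t$ is also optimal in the worst
case (Theorem~\ref{THM_chain}). The systems that show this are built in
Section~\ref{SEC_lower}. They are finite dimensional, and their eigenvalues are
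in general multiple. We bound the possible gain over periodic laws by a line
integral, which we estimate with an inequality of Bourgain, Brezis and
Mironescu.

In Section~\ref{SEC_sparse} we prove a sharp inequality for bounded
trigonometric polynomials with few terms. For signed controls, it gives the
worst-case cost in terms of the number of odd resonance orders alone
(Theorem~\ref{THM_count}).

\section{COST AND EFFICIENCY}\label{SEC_cost}

\subsection{Abstract framework}

Let $H$ be a separable Hilbert space of finite or infinite dimension, with
inner product linear in the second variable. We study
\begin{equation}\label{EQ_main}
\frac{\dd\psi}{\dd t}=(A+u(t)B)\psi,\qquad u(t)\in U,
\end{equation}
where $U$ is either $\R$ or $\R_+=[0,\infty)$. By a \emph{system} we always
mean a pair $(A,B)$, together with a basis, as follows.

\begin{assumption}
The operator $A$ is skew-adjoint, $(\phi_k)$ is a Hilbert basis with
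$A\phi_k=-\ii\lambda_k\phi_k$, and $B$ is skew-adjoint and bounded.
\end{assumption}

We set $b_{jk}=\langle\phi_j,B\phi_k\rangle$ and $B(t)=e^{-tA}Be^{tA}$. For
integrable $u$, the propagator $\Upsilon^u_t$ of \eqref{EQ_main} is defined by
requiring that $f(t)=e^{-tA}\Upsilon^u_t\psi_0$ solve $f'=uB(t)f$ with
$f(0)=\psi_0$.

\begin{definition}
Let $\omega=|\lambda_j-\lambda_k|$. The \emph{neighboring gaps} of $(j,k)$ are
the numbers $|\lambda_l-\lambda_m|$ with $l\in\{j,k\}$, $m\notin\{j,k\}$ and
$b_{lm}\neq0$. The transition $(j,k)$ is \emph{non-degenerate} if
$b_{jk}\neq0$, $\omega>0$, and no neighboring gap equals $0$ or $\omega$. Its
\emph{resonance orders} are the integers $a\geq2$ such that $a\omega$ is a
neighboring gap.
\end{definition}

\begin{definition}
The \emph{cost} of the transfer from $j$ to $k$ is
$$
\cost_U(j,k)=\sup_{\eta>0}\ \inf\big\{\|u\|_{L^1}:
|\langle\phi_k,\Upsilon^u_T\phi_j\rangle|\geq1-\eta\big\},
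$$
the infimum being over all $T\geq0$ and $u\in L^1([0,T],U)$.
\end{definition}

\begin{definition}
Let $S\subset\{2,3,\ldots\}$. A continuous $2\pi$-periodic function
$v:\R\to U$ is \emph{$S$-admissible} if $\int_0^{2\pi}|v|=1$ and
$\int_0^{2\pi}v(t)e^{\ii at}\dd t=0$ for all $a\in S$. The \emph{best
efficiency} $E_U(S)$ is the supremum of
$|\int_0^{2\pi}v(t)e^{\ii t}\dd t|$ over these functions.
\end{definition}

The shapes $\cos t$ and $1+\cos t$ show that, for every $S$,
\begin{equation}\label{EQ_cosine}
E_{\R}(S)\geq\pi/4,\qquad E_{\R_+}(S)\geq1/2 .
\end{equation}

\subsection{Main results}

\begin{thm}\label{THM_minimax}
Let $U$ be $\R$ or $\R_+$, and let $S\subset\{2,3,\ldots\}$ be nonempty. Then
$$
\sup\ |b_{jk}|\,\cost_U(j,k)=\frac{\pi}{2E_U(S)},
$$
where the supremum is over all systems and all non-degenerate transitions
$(j,k)$ whose resonance orders lie in $S$.
\end{thm}

\begin{thm}\label{THM_chain}
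Let $\beta_1,\ldots,\beta_n>0$. Then
$$
\sup\ \cost_{\R_+}(0,n)=\pi\sum_{l=1}^n\frac1{\beta_l},
$$
where the supremum is over all systems in which, for $1\leq l\leq n$, the
transition $(l-1,l)$ is non-degenerate and $|b_{l-1,l}|=\beta_l$.
\end{thm}

\begin{thm}\label{THM_count}
Let $p\geq0$ be an integer. Then
$$
\sup\ |b_{jk}|\,\cost_{\R}(j,k)=\frac{\pi}{p+2}\cot\frac{\pi}{2p+4},
$$
where the supremum is over all systems and all non-degenerate transitions with
at most $p$ odd resonance orders. Without restriction on the resonance orders,
the supremum is $2$.
\end{thm}

The proofs show that these suprema do not change if one considers only finite
dimensional systems, or if one imposes a positive bound on $|u|$.

\subsection{Averaging}

The upper bounds come from the averaging method of \cite{source,periodic}, with
the diagonal of $B$ handled as in \cite{BCCS}. We recall the argument.

\begin{proposition}\label{PRO_upper}
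If $(j,k)$ is non-degenerate and its resonance orders lie in $S$, then
$|b_{jk}|\,\cost_U(j,k)\leq\pi/(2E_U(S))$.
\end{proposition}

\begin{proof}
A change of time unit preserves the cost, so let $|\lambda_j-\lambda_k|=1$.
Take an $S$-admissible $v$ with $c=|\int_0^{2\pi}ve^{\ii t}\dd t|>0$. Let $M$
be the matrix with entries
$$
M_{lm}=b_{lm}\int_0^{2\pi}v(t)e^{\ii(\lambda_l-\lambda_m)t}\dd t
$$
if $\lambda_l-\lambda_m$ is an integer, and $M_{lm}=0$ otherwise. The operators
$N^{-1}\int_0^{2\pi Ns}v(t)B(t)\dd t$ are bounded uniformly in $N$. By
dominated convergence in each column, they tend strongly to $sM$.

Given a step function $\tau$, apply the control $u(t)=v(t-\tau(s))/N$, where
$s=t/(2\pi N)$. Passing to the limit in each term of the Dyson series, we see
that $e^{-tA}\Upsilon^u_t\phi_j$ tends to the solution of
$$
\dd f/\dd s=e^{-\tau(s)A}Me^{\tau(s)A}f,\qquad f(0)=\phi_j .
$$
Moreover, $\int_0^t|u|$ tends to $s$.

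By the hypotheses on $(j,k)$ and $v$, this equation preserves
$\mathrm{span}(\phi_j,\phi_k)$. On this plane, its diagonal entries are
constant. Its off-diagonal entries have modulus $c|b_{jk}|$ and carry the
phases $e^{\pm\ii\tau(s)}$. A suitable linear function $\tau$ compensates the
difference of the diagonal entries, and then
$|\langle\phi_k,f(s)\rangle|=|\sin(c|b_{jk}|s)|$. We approximate this linear
function by step functions and take $s=\pi/(2c|b_{jk}|)$.
\end{proof}

\subsection{Dual form of the efficiency}

We identify $\C^p$ with $\R^{2p}$, with scalar product
$y\cdot z=\Re\sum_j\bar y_jz_j$. Given frequencies $a_1,\ldots,a_p$, we write
$$
\gamma(t)=(e^{\ii a_jt})_{j\leq p},\qquad
\rho_ty=(e^{\ii a_jt}y_j)_{j\leq p}.
$$

\begin{proposition}\label{PRO_dual}
If $S=\{a_1,\ldots,a_p\}$, then $E_U(S)$ is the infimum of the numbers $E$ for
which some $\zeta\in\C^p$ satisfies
\begin{equation}\label{EQ_dual}
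u\,(\cos t-\zeta\cdot\gamma(t))\leq E|u|\qquad(u\in U,\ t\in\R).
\end{equation}
For arbitrary $S$, $E_U(S)$ is the infimum of $E_U(S')$ over the finite subsets
$S'$ of $S$.
\end{proposition}

\begin{proof}
Integrating \eqref{EQ_dual} with $u$ a translate of an admissible function
gives $E_U(S)\leq E$.

For the converse, consider a measure on the circle of total variation at most
one, positive if $U=\R_+$, whose harmonics of orders in $S$ vanish. Convolution
with Fej\'er kernels shows that its first harmonic has modulus at most
$E_U(S)$. Hence, if $E>E_U(S)$, the convex hull of
$$
\{u(\cos t,\gamma(t)):u\in U,\ |u|=1,\ t\in\R\}
$$
does not meet the half-line $[E,\infty)\times\{0\}$. This hull is compact and
contains $0$. A linear form that strictly separates the two sets is thus
positive at $(E,0)$, and can be normalized to $(x,y)\mapsto x-\zeta\cdot y$.
This gives \eqref{EQ_dual}.

For infinite $S$, apply the same convolution to a weak limit of nearly optimal
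functions for the sets $S\cap[2,N]$.
\end{proof}

\begin{remark}
By \eqref{EQ_dual}, $1/E_{\R_+}(S)$ is the Carath\'eodory--Fej\'er constant of
$S$ studied in \cite{KR1}. For $S=\{2,\ldots,N\}$, Fej\'er's value
$2\cos\frac{\pi}{N+2}$ \cite[(20)]{KR1} shows that the supremum in
Theorem~\ref{THM_minimax} is $\pi\cos\frac{\pi}{N+2}$ when $U=\R_+$.
\end{remark}

\section{SYSTEMS OF NEARLY MAXIMAL COST}\label{SEC_lower}

The next proposition turns an inequality such as \eqref{EQ_dual} into a lower
bound valid for all controls. Let $\mathbf D$ be the closed unit disc of $\C$.

\begin{proposition}\label{PRO_lower}
Let $\omega_1,\ldots,\omega_n,a_1,\ldots,a_p$ be distinct positive numbers,
with $n,p\geq1$, and let $E>0$. Assume that a Lipschitz map
$\Phi:\mathbf D^n\to\C^p$ satisfies $\Phi(0)=0$ and
\begin{equation}\label{EQ_certificate}
u\Big(\sum_{l=1}^n\Re(e^{-\ii\omega_lt}W_l)-\Phi(W)\cdot\gamma(t)\Big)
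\leq E|u|
\end{equation}
for all $u\in U$, $t\in\R$ and $W\in\mathbf D^n$. Then, for all
$\beta_1,\ldots,\beta_n>0$ and $\varepsilon>0$, there is a finite dimensional
system such that
\begin{enumerate}
\item $\lambda_l-\lambda_{l-1}=\omega_l$ and $|b_{l-1,l}|=\beta_l$ for
$1\leq l\leq n$;
\item every other nonzero entry of $B$ links two levels whose gap is one of
the $a_j$;
\item $\cost_U(0,n)\geq K-\varepsilon$, where
$K=\frac{\pi}{2E}\sum_l\beta_l^{-1}$.
\end{enumerate}
\end{proposition}

The proof occupies the next three subsections. The idea is to attach resonant
levels to each level of the chain, with coupling strengths spread evenly over
many orders of magnitude.

\subsection{An auxiliary system}

Let $d=2p$, let $\sigma$ be the area of the unit sphere of $\R^d$, and let
$\Lambda>0$. Define
$$
\mathcal O=\{y\in\R^d:1\leq|y|\leq e^\Lambda\},\quad
\chi(y)=\frac{|y|^{-d/2}}{\sqrt{\sigma\Lambda}} .
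$$
The function $\chi$ has norm one in $L^2(\mathcal O)$ and is invariant under
$\rho_t$. Let $H=L^2(\mathcal O)^{n+1}$, with elements $f=(f_0,\ldots,f_n)$.
Let $\phi_l$ be the vector whose $l$-th component is $\chi$ and whose other
components vanish. With $\lambda_l=\omega_1+\cdots+\omega_l$, $\lambda_0=0$ and
$\beta_0=\beta_{n+1}=0$, set
\begin{align*}
(e^{tA}f)_l&=e^{-\ii\lambda_lt}\,f_l\circ\rho_t,\\
(\ii Bf)_l&=(y\cdot\gamma(0))f_l
+\langle\chi,\beta_lf_{l-1}+\beta_{l+1}f_{l+1}\rangle\chi .
\end{align*}
Then $A$ and $B$ are skew-adjoint and $B$ is bounded.

In $\ii B(t)$, the first term becomes the multiplication by $y\cdot\gamma(t)$.
These multiplications commute, so they can be integrated exactly. Given a
control $u$, let
$$
z(t)=\int_0^tu(s)\gamma(s)\dd s,\quad
g(t)=e^{\ii y\cdot z(t)}e^{-tA}\Upsilon^u_t\phi_0 .
$$
For $h\in L^2(\mathcal O)$ and $z\in\R^d$, write
$$
\widetilde h(z)=\int_{\mathcal O}\chi(y)h(y)e^{-\ii y\cdot z}\dd y,
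\qquad|\widetilde h(z)|\leq\|h\| .
$$
With $w_l=\widetilde{g_l(t)}(z(t))$, the dynamics becomes
\begin{multline}\label{EQ_g}
\ii g_l'=u\big(\beta_le^{\ii\omega_lt}w_{l-1}\\
+\beta_{l+1}e^{-\ii\omega_{l+1}t}w_{l+1}\big)e^{\ii y\cdot z}\chi .
\end{multline}
In particular, whatever the value of $\Lambda$,
\begin{equation}\label{EQ_slow}
\|g'(t)\|\leq2|u(t)|\max_l\beta_l .
\end{equation}

Let $Q_l=\sum_{k\geq l}\|g_k\|^2$ for $1\leq l\leq n$. By \eqref{EQ_g}, the
derivative of this sum telescopes to
$$
Q_l'=2u\beta_l\,\Re\big(\ii e^{-\ii\omega_lt}\,\overline{w_{l-1}}\,w_l\big).
$$
Fix $\delta>0$. For $q\in[0,1]$, a unit vector $g\in H$ and $z\in\R^d$, define
\begin{align*}
F(q)&=\int_0^q\frac{\dd x}{2\sqrt{x(1-x)+\delta^2}},\\
W_l(g,z)&=\frac{\ii\,\overline{\widetilde g_{l-1}(z)}\,\widetilde g_l(z)}
{\sqrt{Q_l(1-Q_l)+\delta^2}} .
\end{align*}
Since $\|g_{l-1}\|^2\leq1-Q_l$ and $\|g_l\|^2\leq Q_l$, we have $|W_l|\leq1$.
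We may therefore define a vector field on $\R^d$ by $X_g(z)=\Phi(W(g,z))$.

Along the trajectory, the derivative of $F(Q_l)/\beta_l$ is
$u\,\Re(e^{-\ii\omega_lt}W_l)$. As $Q_l(0)=0$ and $z'=u\gamma$, inequality
\eqref{EQ_certificate} gives
\begin{equation}\label{EQ_balance}
\sum_{l=1}^n\frac{F(Q_l(T))}{\beta_l}\leq E\|u\|_{L^1}+I,
\end{equation}
where
$$
I=\int_0^TX_{g(t)}(z(t))\cdot z'(t)\,\dd t .
$$

\subsection{Circulation estimate}

We use the following inequality of Bourgain, Brezis and Mironescu \cite{BBM};
see \cite{VS} for a proof in every dimension. For $d\geq2$ there is a constant
$C_d$ such that, for every closed rectifiable curve $\Gamma$ of length
$|\Gamma|$ and every continuous $X\in W^{1,d}(\R^d,\R^d)$,
\begin{equation}\label{EQ_BBM}
\Big|\oint_\Gamma X\cdot\dd z\Big|\leq C_d\,|\Gamma|\,\|\nabla X\|_{L^d}.
\end{equation}
(The version with the full $W^{1,d}$ norm implies this one by dilation.)

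\begin{proposition}\label{PRO_circulation}
Let $\delta,\eta>0$. If $\Lambda$ is large enough, then $|I|\leq\eta$ for every
$T$ and every control with $\|u\|_{L^1}\leq K$.
\end{proposition}

\begin{proof}
Below, $C$ denotes constants that depend only on $n,p,\Phi,\delta,K$ and the
$\beta_l$. Let $\|h\|\leq1$ and $1/r=1/2-1/d$, with $r=\infty$ if $d=2$. The
Hausdorff--Young and H\"older inequalities give
\begin{align}
\|\nabla\widetilde h\|_{L^d}&\leq C\big\||y|\chi h\big\|_{L^{d/(d-1)}}
\nonumber\\
&\leq C\big\||y|\chi\big\|_{L^r}=C(\sigma\Lambda)^{-1/d}.\label{EQ_grad}
\end{align}
If $L$ is a straight line with unit direction $e$, Plancherel's formula in one
variable and the Cauchy--Schwarz inequality give
\begin{align}
\int_L|\widetilde h|^2&\leq2\pi\sup_s
\int_{\mathcal O\cap\{y\cdot e=s\}}\chi^2\nonumber\\
&\leq\frac C\Lambda\int_{\R^{d-1}}\frac{\dd y'}{\max(1,|y'|)^{d}}
\leq\frac C\Lambda.\label{EQ_line}
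\end{align}

The map $\Phi$ is Lipschitz and vanishes at $0$, and the denominator of $W_l$
is at least $\delta$. Hence, for unit vectors $g$ and $g^*$,
\begin{gather}
|X_g|\leq C\sum_l|\widetilde g_l|,\qquad
|\nabla X_g|\leq C\sum_l|\nabla\widetilde g_l|,\label{EQ_X}\\
\|X_g-X_{g^*}\|_{L^\infty}\leq C\|g-g^*\|.\label{EQ_freeze}
\end{gather}
The field $X_g$ is Lipschitz. It belongs to $W^{1,d}$ by \eqref{EQ_grad} and
\eqref{EQ_X}, because $\widetilde g_l\in L^2\cap L^\infty$.

Divide $[0,T]$ into $N$ intervals, on each of which $\int|u|\leq K/N$. On such
an interval, $z$ describes an arc of length at most $C/N$. Replace $g(t)$ by
its value $g^*$ at the left endpoint. By \eqref{EQ_slow} and \eqref{EQ_freeze},
this changes the integral by at most $C/N^2$.

Now close the arc by its chord. By \eqref{EQ_BBM}, \eqref{EQ_grad} and
\eqref{EQ_X}, the circulation of $X_{g^*}$ along the closed curve has modulus
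at most $C\Lambda^{-1/d}/N$. By \eqref{EQ_line}, \eqref{EQ_X} and the
Cauchy--Schwarz inequality, the chord contributes at most
$C(N\Lambda)^{-1/2}$. Summing over the intervals,
$$
|I|\leq C\Big(\frac1N+\Lambda^{-1/d}+\sqrt{N/\Lambda}\Big).
$$
Choose $N$ large, and then $\Lambda$.
\end{proof}

\subsection{Galerkin approximation}

We now complete the proof of Proposition~\ref{PRO_lower}. As $\delta\to0$, $F$
tends uniformly to $q\mapsto\arcsin\sqrt q$. We can thus fix $\delta>0$ and
$\eta\in(0,1/3)$ such that
\begin{equation}\label{EQ_choice}
F\big((1-3\eta)^2\big)\sum_l\beta_l^{-1}-\eta\geq E(K-\varepsilon).
\end{equation}
Then we fix $\Lambda$ by Proposition~\ref{PRO_circulation}.

Let $\mathcal L_D$ be the space of vectors $(q_0\chi,\ldots,q_n\chi)$, where
the $q_l$ are polynomials in $y,\bar y$ of degree at most $D$. In the $l$-th
component, $y^\mu\bar y^\nu\chi$ is an eigenvector of $\ii A$ with eigenvalue
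$\lambda_l-\sum_ja_j(\mu_j-\nu_j)$. So $\mathcal L_D$ is invariant under $A$.
It has an orthonormal basis of eigenvectors, each supported in one component,
that contains $\phi_0,\ldots,\phi_n$.

The required system is the compression of $(A,B)$ to $\mathcal L_D$, with this
basis. Property 1 is clear. Property 2 holds because
$y\cdot\gamma(0)=\frac12\sum_j(y_j+\bar y_j)$, and multiplication by $y_j$ or
$\bar y_j$ shifts eigenvalues by $\mp a_j$.

We have $\phi_0\in\mathcal L_0$ and $B(t)\mathcal L_k\subset\mathcal L_{k+1}$.
Hence the Dyson series issued from $\phi_0$ for the full and compressed systems
agree up to order $D$. If $\|u\|_{L^1}\leq K$, the two solutions differ at all
times by at most $2\sum_{k>D}(K\|B\|)^k/k!$. We fix $D$ so that this is less
than $\eta$.

Suppose that a control with $\|u\|_{L^1}\leq K$ steers the compressed system
from $\phi_0$ to a state whose coordinate on $\phi_n$ has modulus at least
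$1-\eta$. In the full system, $Q_l(T)\geq(1-3\eta)^2$ for $1\leq l\leq n$. Then
\eqref{EQ_balance}, Proposition~\ref{PRO_circulation} and \eqref{EQ_choice}
give $\|u\|_{L^1}\geq K-\varepsilon$. This proves property 3.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{THM_minimax}}

The upper bound is Proposition~\ref{PRO_upper}. Let $E>E_U(S)$. By
Proposition~\ref{PRO_dual}, there are a nonempty finite set
$\{a_1,\ldots,a_p\}\subset S$ and a vector $\zeta$ satisfying \eqref{EQ_dual}.
Take $n=1$, $\omega_1=\beta_1=1$ and
$$
\Phi(re^{\ii\theta})=r\rho_\theta\zeta .
$$
This map is well defined because the $a_j$ are integers. It is Lipschitz, being
homogeneous of degree one and smooth on the unit circle. For
$W=re^{\ii\theta}$,
$$
\Re(e^{-\ii t}W)-\Phi(W)\cdot\gamma(t)
=r\big(\cos(t-\theta)-\zeta\cdot\gamma(t-\theta)\big),
$$
so \eqref{EQ_certificate} follows from \eqref{EQ_dual}.
Proposition~\ref{PRO_lower} yields a non-degenerate transition with coupling of
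modulus one, resonance orders in $S$, and cost at least
$\pi/(2E)-\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{THM_chain}}

Concatenating controls shows that $\cost_U$ satisfies the triangle inequality.
The upper bound then follows from Proposition~\ref{PRO_upper} and
\eqref{EQ_cosine}.

For the lower bound, take $\omega_1,\ldots,\omega_n>0$ linearly independent
over $\mathbf Q$, and $N\geq3$. The harmonic extension of the Fej\'er kernel,
$$
G(w)=1+2\Re\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)w^k,
$$
is nonnegative on $\mathbf D$. Let $a_1,\ldots,a_p$ be the distinct numbers
$|\sum_lk_l\omega_l|$, where the $k_l$ are integers with $|k_l|<N$ and
$\sum_l|k_l|\geq2$. By independence, the $a_j$ differ from $0$ and from the
$\omega_l$. With $\kappa=2(1-1/N)$, we expand the Riesz-type product
\begin{multline*}
0\leq\prod_{l=1}^nG(-e^{-\ii\omega_lt}W_l)\\
=1-\kappa\sum_{l=1}^n\Re(e^{-\ii\omega_lt}W_l)
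+\kappa\,\Phi(W)\cdot\gamma(t).
\end{multline*}
This defines a polynomial map $\Phi$ of $W,\overline W$ with $\Phi(0)=0$. It
satisfies \eqref{EQ_certificate} for $U=\R_+$ and $E=1/\kappa$.

In the system given by Proposition~\ref{PRO_lower}, the transitions $(l-1,l)$
are non-degenerate, and
$\cost_{\R_+}(0,n)\geq\pi(1-1/N)\sum_l\beta_l^{-1}-\varepsilon$. Let
$N\to\infty$ and $\varepsilon\to0$. \hfill$\blacksquare$

\begin{remark}
These lower bounds are not due to a lack of controllability. Add new levels
with energies tending to $+\infty$, linearly independent over $\mathbf Q$
modulo the rational span of the old ones. Couple each old level to a different
new one, and couple the new ones consecutively, by a perturbation of $B$ of
norm at most $\eta/K$. When $\|u\|_{L^1}\leq K$, the solution moves by at most
$\eta$, which \eqref{EQ_choice} allows. No resonance order is created, and the
system now has a non-resonant connectedness chain in the sense of \cite{BCCS},
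containing the transitions $(l-1,l)$. Thus, for bounded $B$, the best constant
in \cite[Proposition~2.8]{BCCS} is $\pi$.
\end{remark}

\section{EFFICIENCY WITH FEW RESONANCES}\label{SEC_sparse}

\subsection{Bounded polynomials with few terms}

For consecutive frequencies, the constant below belongs to the classical theory
of bounded trigonometric polynomials of given degree \cite{CV,Mulholland}. We
show that only the number of terms matters. Packing arguments related to ours
are used for Tur\'an's extremal problem in \cite{KR2}.

\begin{proposition}\label{PRO_sparse}
Let $m\geq2$, and let $f(t)=\sum_{k\geq0}c_k\sin((2k+1)t)$ have real
coefficients, at most $m-1$ of which are nonzero. If $|f|\leq1$, then
$$
c_0\leq\frac2m\cot\frac{\pi}{2m}.
$$
Equality holds for some such $f$ with frequencies in $\{1,3,\ldots,2m-3\}$.
\end{proposition}

\begin{proof}
Let $\varphi(x)=1/(4x^2-1)$. The inequality $2f(t)\sin t\leq2|\sin t|$ reads
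\begin{multline}\label{EQ_sin}
c_0+\sum_{k\geq1}(c_k-c_{k-1})\cos2kt\\
\leq\frac4\pi-\frac8\pi\sum_{k\geq1}\varphi(k)\cos2kt .
\end{multline}
Let $\mathcal D=\{k\geq1:c_k<c_{k-1}\}$. If $k\in\mathcal D$, then $c_{k-1}>0$
or $c_k<0$. Each nonzero coefficient accounts in this way for at most one $k$,
so $\mathcal D$ has at most $m-1$ elements.

Set $x_1=0$, and let $x_{j+1}$ be the least integer greater than $x_j$ outside
$\{x_1,\ldots,x_j\}+\mathcal D$. No difference $x_j-x_i$ lies in $\mathcal D$.
Every integer of $[0,x_J)$ lies in $x_i+(\{0\}\cup\mathcal D)$ for some $i<J$,
so $x_J\leq mJ$.

Multiply \eqref{EQ_sin} by $J^{-1}|\sum_{j\leq J}e^{2\ii x_jt}|^2$ and take the
mean value. On the left, the terms with $k\in\mathcal D$ disappear and the
other terms with $k\geq1$ are nonnegative. Therefore
$$
c_0\leq\frac4\pi-\frac8{\pi J}\sum_{i<j\leq J}\varphi(x_j-x_i).
$$
For fixed $l<J$, the $J-l$ differences $x_{i+l}-x_i$ have sum at most
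$lx_J\leq lmJ$. On $[1,\infty)$, $\varphi$ is positive, decreasing and convex.
Jensen's inequality gives
$$
\liminf_{J\to\infty}\frac1J\sum_{i\leq J-l}\varphi(x_{i+l}-x_i)
\geq\varphi(lm).
$$
By Fatou's lemma and the partial fraction expansion of the cotangent,
$$
c_0\leq\frac4\pi-\frac8\pi\sum_{l\geq1}\frac1{4l^2m^2-1}
=\frac2m\cot\frac\pi{2m}.
$$

For equality, let $P$ be the polynomial of degree $m-1$ such that
$P(\sin^2t)=\sin^2(mt)/\sin^2t$. We have $0\leq P\leq m^2$ on $[0,1]$. Taking
$t$ imaginary shows that $P\geq m^2$ on $(-\infty,0]$. For $0<x\leq1$, put
$$
q(x)=\frac1\pi\int_0^\infty\Big(1-\frac{P(x)}{P(-s)}\Big)
\frac{\dd s}{(x+s)\sqrt s}.
$$
Then $0\leq q(x)\leq x^{-1/2}$, and $q(x)=x^{-1/2}$ at the zeros of $P$. The
integrand is a polynomial in $x$ of degree at most $m-2$, hence so is $q$.

Thus $f(t)=q(\sin^2t)\sin t$ has the stated frequencies, $|f|\leq1$, and
$f(j\pi/m)=1$ for $0<j<m$. The function $2f(t)\sin t$ is a cosine polynomial in
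$2t$ of degree less than $m$. Its mean $c_0$ therefore equals its average over
the points $j\pi/m$, $0\leq j<m$. This average is
$\frac2m\sum_j\sin\frac{j\pi}m=\frac2m\cot\frac\pi{2m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{THM_count}}

Let $m=p+2$, let $S$ be finite with at most $p$ odd elements, and let
$E>E_{\R}(S)$. Translating \eqref{EQ_dual} by $\pi/2$, we obtain a function
$f(t)=(\sin t-h(t))/E$ with $|f|\leq1$, where the frequencies of $h$ lie in
$S$. Averaging over the symmetries $f(t)\mapsto-f(-t)$ and
$f(t)\mapsto-f(t+\pi)$ keeps only the sines of odd frequency.
Proposition~\ref{PRO_sparse} applies with $c_0=1/E$, and gives
\begin{equation}\label{EQ_eff}
E_{\R}(S)\geq\frac m2\tan\frac\pi{2m}.
\end{equation}
By Proposition~\ref{PRO_dual}, this remains true if $S$ has infinitely many
even elements.

Conversely, the extremal polynomial of Proposition~\ref{PRO_sparse}, translated
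and divided by $c_0$, satisfies \eqref{EQ_dual} with $E=1/c_0$. So equality
holds in \eqref{EQ_eff} whenever the odd elements of $S$ are
$3,5,\ldots,2p+1$. Theorem~\ref{THM_minimax} now gives the first assertion.

Letting $p\to\infty$ shows that the unrestricted supremum is at least $2$. It
is at most $2$ by Proposition~\ref{PRO_upper} and \eqref{EQ_cosine}.
\hfill$\blacksquare$

\begin{remark}
A level other than $j$ and $k$ creates at most one odd resonance order, because
its signed gaps to these two levels differ by $|\lambda_j-\lambda_k|$. Hence
every non-degenerate transition of an $N$-level system satisfies
$$
|b_{jk}|\,\cost_{\R}(j,k)\leq\frac\pi N\cot\frac\pi{2N}<2 .
$$
The constant $2$ can therefore be approached only as the dimension grows.
\end{remark}

\section{A THREE-LEVEL EXAMPLE}\label{SEC_example}

One might expect that any strongly coupled resonant level forces the
corresponding harmonic to vanish, which would make Section~\ref{SEC_lower}
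unnecessary. This is false. In the basis $(\phi_1,\phi_2,\phi_3)$, let
$$
\ii A=\begin{pmatrix}0&0&0\\0&1&0\\0&0&4\end{pmatrix},\qquad
\ii B=\begin{pmatrix}0&1&0\\1&0&R\\0&R&0\end{pmatrix}.
$$
For $R>0$, the only resonance order of $(1,2)$ is $3$. The best admissible
periodic laws cost $\pi/\sqrt3\approx1.814$, whatever the value of $R$.

Apply instead the constant control $u=2/R$. Then
$$
\ii(A+uB)=\begin{pmatrix}0&0&0\\0&1&2\\0&2&4\end{pmatrix}
+\frac2R\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.
$$
The first matrix has eigenvalues $0,0,5$. Its kernel is spanned by $\phi_1$ and
$\xi=(2\phi_2-\phi_3)/\sqrt5$. As $R\to\infty$, the evolution of $\phi_1$
during the time $Rs/2$ tends, by averaging, to
$$
\cos(2s/\sqrt5)\,\phi_1-\ii\sin(2s/\sqrt5)\,\xi .
$$
The $L^1$ norm spent is $s$. For $s=\pi\sqrt5/4$, the state is $-\ii\xi+o(1)$.

A weak sinusoid of frequency $3$ and suitable phase then empties the third
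level, with arbitrary precision, at cost $O(1/R)$. A weak sinusoid of frequency
$1$ empties the first level at cost $o(1)$. Therefore
$$
\limsup_{R\to\infty}\ \cost_{\R}(1,2)\leq\frac{\pi\sqrt5}4\approx1.756
<\frac\pi{\sqrt3}.
$$

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

The efficiency was introduced to compare periodic laws with one another. It
turns out to determine the best $L^1$ cost that any control can guarantee for a
non-degenerate transition, given its coupling and its resonance orders. When
these orders are unrestricted, the elementary shapes $\cos t$ and $1+\cos t$
are optimal in this sense, among signed and nonnegative controls respectively.

\subsection{Future Works}

Our construction relies on multiple eigenvalues, and we do not know whether the
constants $2$ and $\pi$ remain sharp for systems with simple spectrum. The
exact worst-case cost in a fixed dimension is not determined here. Neither is
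the counterpart of Theorem~\ref{THM_chain} for signed controls, where driving
several transitions at once may be cheaper.

\end{document}
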